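# SHARP SUPPORT-TO-FUTURE TRANSFER THROUGH SHOCKS FOR COLE–HOPF AND HOPF–LAX DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hindcasting selects a simulator by replaying it on a short observed trajectory. Its existing transfer bound for general dynamics assumes control of the simulator's error on future states. We remove this assumption for a nonparametric class of shock-forming dynamics: Cole–Hopf and Hopf–Lax steps on $\mathbb R^d$ whose cost Hessians lie between $I$ and $\rho I$. The class includes the potential form of Burgers' equation at every viscosity. Errors are measured in the supremum norm of the potential, including its additive constant.

Suppose the target and the candidate belong to this class, and the candidate has error at most $\varepsilon$ on three consecutive transitions. For every Lipschitz initial state, its error after $n$ further steps is at most $C_{d,\rho}\,n^2\varepsilon\log(2+\mathrm{Re})$, where $\mathrm{Re}$ is a Reynolds number. Both the square and the logarithm are necessary. For dictionaries of such steps and arbitrary targets with a Lipschitz first frame, hindcasting over $h\ge3$ transitions attains the optimal oracle factor, of order $(H/h)^2\log\mathrm{Re}$, at horizons $H\ge h$ and large $\mathrm{Re}$.

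## 1 INTRODUCTION

Pretrained PDE surrogates are often adapted to a new system from a few observed frames (Yang & Osher, 2024). Neural Operator Splitting (NOS) does this by searching over compositions of frozen operators (Serrano et al., 2026). HINDCAST-NOS ranks the resulting candidates by closed-loop replay on the observed prefix (Anonymous, 2026). These methods rely on a good fit to the prefix implying a good forecast.

Theorem 4.1 of Anonymous (2026) relates the two errors up to an additive radius. That radius requires a bound on the candidate's error along the unseen future. For Burgers' equation it also involves a stability factor exponential in the velocity gradient, which has order $1/\nu$ at a shock of viscosity $\nu$. A guarantee from the prefix alone faces a real obstacle. On a smooth prefix, a wrong flux can compensate for a wrong viscosity, and the compensation fails when a shock forms.

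We determine how much error such compensation can hide. Two consecutive transitions measure the commutator of the candidate with the unknown target. In our class this commutator has a sign, and it can be small only if the viscosity parameters nearly agree or the trajectory is far from forming a shock.

Our contributions concern the steps of Section 2.1, with errors in the supremum norm of the potential:

- We prove that four frames bound future error with no additive remainder, for every Lipschitz initial state. The bound also covers compositions of bounded length under a viscosity-extrapolation condition.
- For dictionaries of single steps, we derive an oracle inequality that assumes no evolution law for the target. For targets in the class, we bound forecast error under observation noise uniformly in viscosity.
- We prove matching lower bounds at large Reynolds number and small noise. They apply to every selector and every forecaster.

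## 2 Background and Problem Setting

Continuous-dependence estimates bound the distance between solutions by the distance between their equations (Jakobsen & Karlsen, 2002). Residual certificates for neural operators use the governing equation and, for Burgers, a Grönwall factor (Hsiang et al., 2026). Flux identification studies recovery of the equation, for example from chosen initial data (Holden et al., 2014). Here the initial state is arbitrary and the equation need not be identifiable.

We build on three known facts. Hopf–Lax semigroups commute (Lions & Rochet, 1986). Minkowski's integral inequality orders compositions of Cole–Hopf steps. Uniformly convex Hamilton–Jacobi equations have vanishing-viscosity rate $\nu\log(1/\nu)$ (Chaintron & Daudin, 2025; Cirant & Goffi, 2025; see Qian et al., 2024, for the quadratic one-dimensional case), and our Lemma A.2 uses the entropy mechanism behind that rate. To our knowledge, the inverse commutator estimate in Theorem 3.1 and the resulting transfer law are new.

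### 2.1 Cole–Hopf and Hopf–Lax steps

Fix $\rho\ge1$. A *cost* is a function $\ell\in C^2(\mathbb R^d)$ with $I\preceq D^2\ell\preceq\rho I$. The *step* with cost $\ell$ and *temperature* $\theta\ge0$ acts on Lipschitz potentials by

$$T_{\ell,\theta}U(x)=-\theta\log\int e^{-[U(x-y)+\ell(y)]/\theta}\,dy,\qquad T_{\ell,0}U(x)=\min_y\,[U(x-y)+\ell(y)].\tag{1}$$

Multiplying $U,\ell,\theta$ by a common positive constant preserves (1), so the lower bound $I$ is a normalization.

For $\ell=|y|^2/2$ plus a suitable constant, the step is the time-one map of

$$\partial_tU+\tfrac12|\nabla U|^2=\tfrac\theta2\nabla^2U.\tag{2}$$

The velocity $u=\nabla U$ then solves Burgers' equation with viscosity $\theta/2$. At $\theta=0$, the step solves $\partial_tU+\ell^*(\nabla U)=0$, where $\ell^*$ is the convex conjugate. In one dimension this covers every inviscid conservation law with a $C^2$ flux satisfying $1/\rho\le f''\le1$.

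Write $\|\cdot\|$ for the supremum norm. Steps preserve order and commute with translations and with adding constants. They are therefore nonexpansive and do not increase Lipschitz constants.

The target is a step $G$ of temperature $\theta$. A candidate is a composition $F=F_m\cdots F_1$ of steps with temperatures $\theta_1,\dots,\theta_m$. All costs may differ. Let $\theta_-$ and $\theta_+$ be the smallest and largest of these $m+1$ temperatures, and put $\Delta=\theta_+-\theta_-$. The *extrapolation condition* with ratio $r\ge1$ is

$$\theta\in\{\theta_-,\theta_+\},\qquad |\theta_m-\theta|\ge\Delta/r.\tag{3}$$

It always holds for single-step candidates, with $m=r=1$.

### 2.2 Fitting one transition

**Proposition 2.1 (An exact one-step fit can mislead).** *For $d=1$ and $\rho=3$, there are steps $F,G$ and a smooth Lipschitz $U^0$ with $FU^0=GU^0$ and $F^2U^0\ne G^2U^0$.*

*Proof.* Let $G$ solve (2) with $\theta=1$. One trajectory is $U^j=-\log(1+e^{j/2}\cosh x)$. These functions are even and strictly concave. For $|p|<1$, put $K_j(p)=\max_x[U^j(x)-px]$. Differentiation gives

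$$K_j''=\frac{1+1/S_j}{1-p^2},\qquad S_j=\sqrt{e^j-(e^j-1)p^2}.$$

Thus $f=K_0-K_1$ has $f''=(e-1)/(S_1^2+S_1)\in(1/3,1)$. Extend $f$ to a $C^2$ function on $\mathbb R$ with these bounds, and let $F=T_{f^*,0}$.

The function $K_0-tf$ is strictly convex for $t\le2$, so characteristics do not cross and it is the transform of the inviscid solution. Hence $FU^0=U^1$, whereas

$$F^2U^0(0)=-\log\frac{(1+\sqrt e)^2}{2}\ne-\log(1+e)=U^2(0).\qquad\square$$

## 3 HINDCASTING MEASURES A COMMUTATOR

Given observed frames $W^0,\dots,W^h$ and future frames $W^{h+1},\dots,W^{h+H}$, define

$$S_h(F)=\max_{1\le j\le h}\|F^jW^0-W^j\|,\qquad E_H(F)=\max_{1\le j\le H}\|F^jW^h-W^{h+j}\|.\tag{4}$$

Hindcasting selects a minimizer of $S_h$. This is the single-origin rule of Anonymous (2026), with the maximum potential error replacing the mean normalized $L^2$ error.

Suppose $F$ has error at most $\varepsilon$ on the first two transitions of $U^j=G^jU^0$. Then $FGU^0$ and $GFU^0$ both lie within $\varepsilon$ of $U^2$. The prefix therefore bounds their difference, although $G$ is unknown. The next theorem converts this bound into regularity.

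**Theorem 3.1 (Small commutators force small curvature).** *Let $A,B$ be steps with temperatures $0<s<t$, and let $U$ be Lipschitz. Then $ABU\ge BAU$. If $\|ABU-BAU\|\le\delta(t-s)$ with $0<\delta\le2^{-10}$, then*

$$\sup_x\|D^2(BAU)(x)\|_{\mathrm{op}}\le32\rho\sqrt\delta.\tag{5}$$

The constant is independent of the dimension, the temperatures and $U$. The proof is in Appendix A.

## 4 PDE SUPPORT-TO-FUTURE TRANSFER

### 4.1 From four frames to future error

**Theorem 4.1 (Remainder-free transfer).** *Let $G$ be a step and $F$ a composition of $m$ steps satisfying (3). Let $U^0$ be $M$-Lipschitz and $U^j=G^jU^0$. Suppose that, for some $\varepsilon>0$,*

$$\|FU^j-U^{j+1}\|\le\varepsilon\qquad(j=0,1,2).$$

*Then, for every $n\ge1$,*

$$\|F^nU^3-U^{n+3}\|\le C\,n\varepsilon\,\min\Big\{n,\,1+\sqrt{\Delta/\varepsilon}\Big\}\,\Lambda_n,\qquad \Lambda_n=\log\Big(2+\frac{nM^2}{\max\{\theta_+,\varepsilon\}}\Big),\tag{6}$$

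*where $C$ depends only on $d,\rho,m,r$.*

With $\mathrm{Re}=nM^2/\theta_+$, the bound is at most $Cn^2\varepsilon\log(2+\mathrm{Re})$. It is also at most $Cn^2\varepsilon\log(2+nM^2/\varepsilon)$, uniformly in viscosity. Letting $\varepsilon\downarrow0$ shows that an exact fit on three transitions gives an exact forecast forever.

**Intuition.** The commutator has size about $\Delta\kappa^2$ on a state of curvature $\kappa$. A good fit forces $\kappa\lesssim\sqrt{\varepsilon/\Delta}$, so no shock forms for about $\sqrt{\Delta/\varepsilon}$ steps. A shock can then expose an error of order $\Delta\log\mathrm{Re}$. By that time $\Delta\lesssim n^2\varepsilon$.

### 4.2 Longer replay and selection

In this subsection, constants depend only on $d$ and $\rho$. Proofs for Sections 4.1 and 4.2 are in Appendix B.

**Corollary 4.2 (Longer replay).** *Let $F,G$ be single steps and $U^0$ be $M$-Lipschitz. Suppose $\|F^jU^0-G^jU^0\|\le\varepsilon$ for $j\le h$, where $h\ge3$ and $\varepsilon>0$. Then*

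$$\|F^nU^0-G^nU^0\|\le C(n/h)^2\varepsilon\Lambda_n\qquad(n\ge h).$$

*If the temperatures agree, the bound improves to $\lceil n/h\rceil\varepsilon$.*

**Theorem 4.3 (Oracle inequality for arbitrary targets).** *Let $\mathcal D$ be a set of steps with temperatures in $\{0\}\cup[\theta_0,\infty)$, where $\theta_0>0$. Let $3\le h\le H$, and let $(W^j)$ be any sequence with $W^0$ $M$-Lipschitz. Every minimizer $\widehat F$ of $S_h$ over $\mathcal D$ satisfies*

$$E_H(\widehat F)\le\inf_{F\in\mathcal D}\Big\{E_H(F)+C\Big(\frac Hh\Big)^2\log\Big(2+\frac{HM^2}{\theta_0}\Big)S_h(F)\Big\}.\tag{7}$$

We call the coefficient of $S_h(F)$ the *oracle factor*. It does not depend on the size of the dictionary.

**Corollary 4.4 (Noisy frames).** *Let $U^j=G^jU^0$ for an unknown step $G$ and an $M$-Lipschitz $U^0$. Let $3\le h\le H$. From observations with $\|W^j-U^j\|\le\eta$ for $0\le j\le h$, one can forecast the next $H$ frames with error at most*

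$$C(H/h)^2\,\eta\log(2+HM^2/\eta).\tag{8}$$

*Among finitely many arbitrary simulators, the one whose rollout is closest to this forecast has future error within twice (8) of the best.*

### 4.3 Sharpness

**Theorem 4.5 (Matching lower bounds).** *Let $\rho\ge2$, $3\le h\le H$, $N=h+H$ and $0<\theta_0\le e^{-8}N$. Put $\eta=\theta_0h^2/(2N^2)$. There are steps $F,G$ with quadratic costs and temperatures $\theta_0,0$, and a $1$-Lipschitz $U^0$, such that*

$$\max_{j\le h}\|F^jU^0-G^jU^0\|\le\eta,\qquad \|F^NU^0-G^NU^0\|\ge\frac14\Big(\frac Nh\Big)^2\eta\log\frac N{\theta_0}.\tag{9}$$

*In this range, with $M=1$, no selector improves the oracle factor in (7) by more than a constant. For $M=1$ and $0<\eta\le e^{-18}h^4/N^3$, no forecaster improves (8) by more than a constant.*

Taking $h=3$ shows that the square and the logarithm in Theorem 4.1 are needed simultaneously. The proof is in Appendix C.

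## 5 CONSEQUENCES FOR THE BENCHMARK EQUATIONS

**Burgers.** The experiment of Anonymous (2026) composes at most three operators with source viscosities $0.01$ and $0.1$ to match a target viscosity of $0.001$. If the operators are exact Burgers steps, every such composition satisfies (3) with $m\le3$ and $r=11$. Theorem 4.1 then covers the whole search space.

**Velocity error.** Suppose $\nabla U^0$ is periodic, and give a period cell unit mass. Every output $V$ of a step has $D^2V\preceq\rho I$, so $d\rho-\nabla^2V$ is a nonnegative measure of mass $d\rho$. For two such outputs, integration by parts gives

$$\|\nabla V-\nabla V'\|_{L^2}^2\le2d\rho\,\|V-V'\|.$$

Thus (6) also bounds the mean squared velocity error.

**What must be observed.** Integrable velocity frames on the line determine the Burgers potential through $U(x)=\int_{-\infty}^xu$. Periodic data require one more scalar per transition, such as the time-integrated flux through one point. Without it, we prove only Proposition B.1, which has an additive remainder.

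**The other benchmarks.** Constant-coefficient advection–diffusion steps are commuting contractions, so the proof of Proposition B.1 gives the linear bound $\lceil n/h\rceil\varepsilon$. Our results do not cover Navier–Stokes.

## 6 CONCLUSION

For Cole–Hopf and Hopf–Lax steps with uniformly conditioned costs, replay error in the potential controls future error through shock formation. At large Reynolds number, the worst-case amplification has order $(H/h)^2\log\mathrm{Re}$. One observed transition is insufficient and three suffice. We leave open the case of two transitions and compositions that violate (3).

## A Commutator Estimates

Write $\mathrm{Ent}$ for differential entropy, $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information. Temperatures in this appendix are positive. We use four standard facts.

**(F1) Gibbs principle.** If $\gamma\propto e^{-\Phi/\theta}$, then

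$$\mathbb E_\mu\Phi-\theta\,\mathrm{Ent}(\mu)=-\theta\log\int e^{-\Phi/\theta}+\theta\,\mathrm{KL}(\mu\|\gamma).$$

Also, $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\gamma)+\log\mathbb E_\gamma e^f$ for any probability measures $\mu,\gamma$.

**(F2) Convexity.** The function $x\mapsto-\theta\log\int e^{-\Phi(x,y)/\theta}dy$ is concave if $\Phi$ is concave in $x$, by Hölder's inequality. It is convex if $\Phi$ is jointly convex (Prékopa, 1973).

**(F3) Entropy bounds.** A density with Fisher information $\mathcal J$ and second moment $v$ about some point satisfies $\frac d2\log(2\pi e\,d/\mathcal J)\le\mathrm{Ent}\le\frac d2\log(2\pi e\,v/d)$ (Stam, 1959).

**(F4) Strong log-concavity.** Suppose $\gamma\propto e^{-\Phi}$ and $\Phi-\alpha|y|^2/2$ is convex, with $\alpha>0$. Then $\gamma$ has total variance at most $d/\alpha$, and $\mathrm{KL}(\mu\|\gamma)\le(2\alpha)^{-1}\mathbb E_\mu|\nabla\log(d\mu/d\gamma)|^2$ (Bakry et al., 2014).

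### A.1 A variational identity

Let $A=T_{\ell,s}$ and $B=T_{\ell',t}$ with $s\le t$, and fix $x$. For a joint law $\mu$ of $(Y,Z)$ with finite second moments and entropy, define

$$J(\mu)=\mathbb E_\mu[U(x-Y-Z)+\ell(Y)+\ell'(Z)]-t\,\mathrm{Ent}(Z)-s\,\mathrm{Ent}(Y|Z).$$

Applying (F1) twice in each order gives

$$BAU(x)=\min_\mu J(\mu),\qquad ABU(x)=\min_\mu\{J(\mu)+(t-s)\mathsf I(\mu)\}.\tag{10}$$

Call the respective minimizers $\sigma$ and $\pi$. They have Gaussian tails, and

$$\sigma_Z\propto e^{-[AU(x-z)+\ell'(z)]/t},\quad \sigma_{Y|z}\propto e^{-[U(x-y-z)+\ell(y)]/s},\quad \pi_Y\propto e^{-[BU(x-y)+\ell(y)]/s}.$$

Moreover,

$$J(\mu)-J(\sigma)=t\,\mathrm{KL}(\mu_Z\|\sigma_Z)+s\,\mathbb E_\mu\mathrm{KL}(\mu_{Y|Z}\|\sigma_{Y|Z}).\tag{11}$$

Equation (10) gives the ordering

$$ABU\ge BAU,\quad\text{with equality if }s=t.\tag{12}$$

The ordering holds for any positive upper and lower bounds on the cost Hessians.

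### A.2 Arbitrary Lipschitz states

**Lemma A.1 (Powers).** *For a step $G=T_{\ell,\theta}$, we have $G^k=T_{\ell_k,\theta}$ with $I/k\preceq D^2\ell_k\preceq\rho I/k$.*

*Proof.* The kernel $e^{-\ell_k/\theta}$ is a $k$-fold convolution. Up to a constant,

$$\ell_k(x)=-\theta\log\int_{\sum\xi_i=0}\exp\Big(-\frac1\theta\sum_{i=1}^k\ell(x/k+\xi_i)\Big)d\xi.$$

On this subspace, $\sum|x/k+\xi_i|^2=|x|^2/k+\sum|\xi_i|^2$. The sum of costs minus $|x|^2/(2k)$ is therefore jointly convex. The same sum minus $\rho|x|^2/(2k)$ is concave in $x$. Apply (F2). □

The lemma also holds at temperature zero, where $\ell_k(x)=k\ell(x/k)$.

**Lemma A.2 (A global commutator bound).** *Let $G$ be a step and $P$ any composition of steps, with all temperatures in $[\theta_-,\theta_+]$. For $M$-Lipschitz $U$,*

$$\|G^kPU-PG^kU\|\le\omega_k:=C_{d,\rho}\,\Delta\log(2+kM^2/\theta_+).$$

*Proof.* Keep $\ell_k$ fixed and write $T_a=T_{\ell_k,a}$, so that $G^k=T_\theta$. Let $y_*$ minimize $\ell_k$. Put $\Phi(y)=U(x-y)+\ell_k(y)$ and $\gamma_a\propto e^{-\Phi/a}$. Differentiation gives $\partial_aT_aU(x)=-\mathrm{Ent}(\gamma_a)$.

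Integration by parts gives

$$da=\mathbb E_{\gamma_a}[(Y-y_*)\cdot\nabla\Phi]\ge\frac{\mathbb E_{\gamma_a}|Y-y_*|^2}{2k}-\frac{kM^2}2.$$

Hence

$$\mathbb E_{\gamma_a}|Y-y_*|^2\le v:=k^2M^2+2dka.\tag{13}$$

The Fisher information is at most $a^{-2}(M+\rho\sqrt v/k)^2\le4\rho^2v/(ka)^2$. By (F3), $\mathrm{Ent}(\gamma_a)$ lies in an interval that is independent of $U$ and $x$ and has length at most $d\log(2\rho(2+kM^2/a))$. Since $\int_{\theta_-}^{\theta_+}\log(\theta_+/a)\,da\le\Delta$, these lengths integrate to at most $\omega_k$.

There are consequently constants $c_\pm$ such that every $M$-Lipschitz $X$ satisfies

$$T_{\theta_\pm}X+c_\pm\le T_\theta X\le T_{\theta_\pm}X+c_\pm+\omega_k.$$

Applying (12) to each factor of $P$ gives

$$T_\theta PU\le T_{\theta_+}PU+c_++\omega_k\le PT_{\theta_+}U+c_++\omega_k\le PT_\theta U+\omega_k.$$

Using $\theta_-$ gives $T_\theta PU\ge PT_\theta U-\omega_k$ in the same way. □

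The entropy bounds above are integrable at $a=0$. Together with Laplace's principle, they show that $T_{\ell,a}U\to T_{\ell,0}U$ uniformly in $x$ and over $M$-Lipschitz $U$.

### A.3 Smooth states

Say that $U$ has *curvature at most $\kappa$* if $\nabla U$ is $\kappa$-Lipschitz.

**Lemma A.3 (Smooth propagation).** *Let $U$ be Lipschitz with curvature at most $\kappa\le1/4$. Its image under any step has curvature at most $\kappa/(1-\kappa)$. For steps $A,B$ with temperatures $s\le t$,*

$$\|ABU-BAU\|\le8d\kappa^2(t-s).$$

*Proof.* By (F2), a step preserves the upper Hessian bound $\kappa I$. For $\kappa'=\kappa/(1-\kappa)$, the form $|x-w|^2-\kappa|w|^2+\kappa'|x|^2$ is nonnegative. Thus $U(w)+\ell(x-w)+\kappa'|x|^2/2$ is jointly convex, and (F2) gives the lower Hessian bound $-\kappa'I$.

Fact (F4) now applies to $\sigma_Z$ with $\alpha=1/(2t)$, and to $\sigma_{Y|z}$ with $\alpha=1/(2s)$. For independent $Z,Z'\sim\sigma_Z$,

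$$Q:=\mathbb E\,\mathrm{KL}(\sigma_{Y|Z'}\|\sigma_{Y|Z})\le\frac{\kappa^2}s\,\mathbb E|Z-Z'|^2\le\frac{4d\kappa^2t}s.$$

Convexity of relative entropy gives $\mathsf I(\sigma)\le Q$. Testing the second minimum in (10) at $\sigma$ bounds the commutator by $(t-s)Q$. Testing it at $\sigma_{Y|z'}\otimes\sigma_Z$, using (11) and averaging over $z'$, bounds it by $sQ$. Finally, $\min\{s,t-s\}\,t/s\le2(t-s)$. □

### A.4 Proof of Theorem 3.1

The ordering is (12). Put $V=BAU$, $\widetilde V=ABU$ and $c=\delta(t-s)$, so that $V\le\widetilde V\le V+c$. Differentiating the kernel gives

$$\nabla V=\mathbb E_\sigma\nabla\ell'(Z),\qquad D^2V=\mathbb E_\sigma D^2\ell'(Z)-t^{-1}\mathrm{Cov}_\sigma(\nabla\ell'(Z)).$$

By (13), $K=\sup_x\|D^2V(x)\|_{\mathrm{op}}$ is finite. Set $b=\rho+K$. Fix $x$ and a unit vector $\mathbf e$, and define

$$p=\partial_{\mathbf e}V(x),\qquad f=\partial_{\mathbf e}\ell-p,\qquad g=\partial_{\mathbf e}\ell'-p,\qquad\psi=t\,\partial_{\mathbf e}g-g^2.$$

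Here $f$ is evaluated at $Y$, and $g,\psi$ at $Z$. Then $t\,\partial_{\mathbf e}^2V(x)=\mathbb E_\sigma\psi$, and we will bound this expectation.

By (10), $\widetilde V(x)-V(x)=(t-s)\mathsf I(\pi)+J(\pi)-J(\sigma)$. Together with (11), this gives

$$\mathsf I(\pi)\le\delta,\qquad J(\pi)-J(\sigma)\le\delta t,\qquad\mathrm{KL}(\pi_Z\|\sigma_Z)\le\delta.\tag{14}$$

**Step 1: change of measure.** For every real $a$, translating the integration variable gives

$$\mathbb E_\sigma e^{-[\ell'(Z+a\mathbf e)-\ell'(Z)]/t}=e^{-[V(x+a\mathbf e)-V(x)]/t}.$$

Taylor's bounds for $\ell'$ and $V$ imply $\mathbb E_\sigma e^{-ag/t}\le e^{ba^2/(2t)}$. Averaging over a centered Gaussian $a$ of variance $t/(2b)$ gives $\mathbb E_\sigma e^{g^2/(4bt)}\le\sqrt2$. By (F1) and (14),

$$\mathbb E_\pi g^2\le4bt(\delta+\log\sqrt2)\le3bt.\tag{15}$$

The variable $X=\psi/(4bt)$ satisfies $\mathbb E_\sigma e^{|X|}\le e^{1/4}\sqrt2<2$. Expanding the exponential gives $\log\mathbb E_\sigma e^{\lambda X}\le\lambda\mathbb E_\sigma X+\lambda^2$ for $|\lambda|\le1$. Applying (F1) with $\lambda=\pm\sqrt\delta$ yields

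$$|\mathbb E_\pi\psi-\mathbb E_\sigma\psi|\le8bt\sqrt\delta.\tag{16}$$

**Step 2: decorrelation.** The same translation under $\pi_Y$ gives

$$\mathbb E_\pi e^{-[\ell(Y+a\mathbf e)-\ell(Y)]/s}=e^{-[\widetilde V(x+a\mathbf e)-\widetilde V(x)]/s}.$$

Since $\widetilde V(x+a\mathbf e)-\widetilde V(x)\ge ap-Ka^2/2-c$, we obtain $\mathbb E_\pi e^{-af/s}\le e^{(c+ba^2/2)/s}$.

Let $\varphi(z)=\mathbb E_\pi[f\mid Z=z]$. Apply (F1) to $\pi_{Y|z}$ with $a=-\varphi(z)/b$. This gives

$$\varphi(z)^2\le2b\big(s\,\mathrm{KL}(\pi_{Y|z}\|\pi_Y)+c\big).$$

Hence $\mathbb E_\pi\varphi^2\le2b(s\delta+c)=2bt\delta$. By (15) and Cauchy–Schwarz,

$$|\mathbb E_\pi fg|=|\mathbb E_\pi\varphi g|\le3bt\sqrt\delta.\tag{17}$$

**Step 3: a shear that fixes the initial state.** For $|a|\le1/(2\rho)$, let $\mu_a$ be the law under $\pi$ of

$$\big(Y+a\,g(Z)\mathbf e,\;Z-a\,g(Z)\mathbf e\big).$$

The sum $Y+Z$ is unchanged, so the term of $J$ containing $U$ is unchanged. Since $|\nabla g|\le\rho$, the map of the second coordinate is a diffeomorphism, with Jacobian $1-a\,\partial_{\mathbf e}g$. Thus $\mathrm{Ent}(Y|Z)$ is unchanged and $\mathrm{Ent}(Z)$ increases by $\mathbb E_\pi\log(1-a\,\partial_{\mathbf e}g)$.

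Use (14), Taylor's bound for both costs, and $-\log(1-w)\le w+w^2$ for $|w|\le1/2$. We obtain

$$-\delta t\le J(\mu_a)-J(\pi)\le a\,\mathbb E_\pi[\psi+fg]+a^2\big(\rho\,\mathbb E_\pi g^2+t\rho^2\big).$$

Taking $a=\pm\sqrt\delta/\rho$ and using (15) gives

$$|\mathbb E_\pi[\psi+fg]|\le\sqrt\delta\,(2\rho t+3bt)\le5bt\sqrt\delta.\tag{18}$$

**Step 4: conclusion.** Equations (16)–(18) give $|\partial_{\mathbf e}^2V(x)|\le16b\sqrt\delta$. Taking the supremum yields $K\le16\sqrt\delta\,(\rho+K)$. Since $16\sqrt\delta\le1/2$, this proves (5). □

## B Proofs for the Support-to-Future Analysis

In Sections B.1 and B.2 we may assume that all temperatures are positive. Otherwise, add the same small constant to each. This preserves $\Delta$ and (3), and the estimates pass to the limit by the uniform convergence noted after Lemma A.2.

### B.1 Approximate subadditivity

**Proposition B.1.** *Let $G$ be a step, $F$ any composition of steps, and $U$ an $M$-Lipschitz function. Then $D(n)=\|F^nU-G^nU\|$ satisfies*

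$$D(n+k)\le D(n)+D(k)+\omega_k,\tag{19}$$

*with $\omega_k=0$ if $\Delta=0$. The same holds for the supremum norm modulo constants.*

*Proof.* In the chain $F^nF^kU,\ F^nG^kU,\ G^kF^nU,\ G^kG^nU$, consecutive distances are at most $D(k)$, $\omega_k$ and $D(n)$. This uses Lemma A.2 and nonexpansiveness, which also holds modulo constants. □

### B.2 Proof of Theorem 4.1

Constants may depend on $d,\rho,m,r$. We choose a small constant $c_0\in(0,1)$ below.

**Case 1: $\varepsilon\ge c_0\Delta$.** Apply (19) from $U^2$ with $k=1$. The forecast error is at most $\varepsilon+(n+1)(\varepsilon+\omega_1)$. It suffices to show $\omega_1\le C\varepsilon\Lambda_n$. If $\theta_+\ge\varepsilon$, this follows from $\Delta\le\varepsilon/c_0$. Otherwise it follows from $\Delta\le\theta_+<\varepsilon$, because $a\mapsto a\log(2+M^2/a)$ is increasing.

**Case 2: $\varepsilon<c_0\Delta$.** Now $\max\{\theta_+,\varepsilon\}=\theta_+$. Set

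$$\delta=2r\varepsilon/\Delta,\qquad K=32\rho\sqrt\delta,\qquad k=\lfloor1/(4K)\rfloor.$$

Choose $c_0$ so that $\delta\le2^{-10}$ and $K\le1/(8m)$. Then $k\ge2$, and $k^2\varepsilon$ is comparable to $\Delta$.

*A smooth state near $U^2$.* Write $X=F_{m-1}\cdots F_1U^0$. If $\theta=\theta_-$, repeated use of (12) gives

$$FGU^0\le F_mGX\le GF_mX=GFU^0.$$

If $\theta=\theta_+$, the inequalities are reversed. Both ends are within $\varepsilon$ of $U^2$, so the middle terms are too. Their distance is at most $2\varepsilon\le\delta|\theta_m-\theta|$. By Theorem 3.1, one of them, denoted $V$, has curvature at most $K$. The third observed transition then gives

$$\|V-U^2\|\le\varepsilon,\qquad\|FV-GV\|\le3\varepsilon.$$

*The first $k$ steps.* By Lemma A.3, every function obtained from $V$ by at most $k+m$ steps has curvature at most

$$\frac K{1-(k+m)K}\le2K\le\frac14.$$

Put $V_j=G^jV$. For $j<k$, move $G$ through the $m$ factors of $F$, applying Lemma A.3 each time. This gives

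$$\|FGV_j-GFV_j\|\le32md\,K^2\Delta\le C\varepsilon.$$

The residuals $R_j=\|FV_j-GV_j\|$ therefore satisfy $R_0\le3\varepsilon$ and $R_{j+1}\le R_j+C\varepsilon$. By nonexpansiveness,

$$D(j):=\|F^jV-G^jV\|\le\sum_{i<j}R_i\le Cj^2\varepsilon\qquad(j\le k).$$

*Later steps.* If $n+1>k$, write $n+1=qk+i$ with $0\le i<k$. Since $k\le n$, we have $\omega_k\le C\Delta\Lambda_n\le Ck^2\varepsilon\Lambda_n$. By (19),

$$D(n+1)\le D(i)+q\big(D(k)+\omega_k\big)\le Cnk\,\varepsilon\Lambda_n.$$

In both ranges, $D(n+1)\le Cn\min\{n,k\}\,\varepsilon\Lambda_n$. Finally, $\|U^3-FV\|\le2\varepsilon$ and $\|U^{n+3}-G^{n+1}V\|\le\varepsilon$. The forecast error is thus at most $D(n+1)+3\varepsilon$, which proves (6). □

### B.3 Longer replay and selection

*Proof of Corollary 4.2.* Let $k=\lfloor(h+1)/4\rfloor\ge h/6$, and write $n=i+qk$ with $0\le i<k$. Then $i+3k\le h$ and $3\le q\le6n/h$. The case $q=3$ is immediate.

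Starting from $G^iU^0$, the map $F^k$ has error at most $2\varepsilon$ on three consecutive transitions of $G^k$. By Lemma A.1, both maps become steps after potentials, costs and temperatures are multiplied by $k$. Theorem 4.1 applies with $m=r=1$. Its logarithm is at most $\Lambda_n$, because $qk\le n$. Undoing the scaling gives

$$\|F^nU^0-G^nU^0\|\le\varepsilon+Cq^2\varepsilon\Lambda_n.$$

For equal temperatures, use (19) with $\omega_k=0$. □

*Proof of Theorem 4.3.* Fix $F\in\mathcal D$, and let $D(j)=\|\widehat F^jW^0-F^jW^0\|$. Minimality gives $D(j)\le2S_h(F)$ for $j\le h$. Nonexpansiveness gives

$$\|\widehat F^jW^h-F^jW^h\|\le2S_h(F)+D(h+j).$$

Apply Corollary 4.2 with $\varepsilon\downarrow2S_h(F)$. Either the two temperatures agree or the larger is at least $\theta_0$. The triangle inequality gives (7). □

*Proof of Corollary 4.4.* Choose any step $\widetilde G$ and $M$-Lipschitz $\widetilde U^0$ whose trajectory is within $\eta$ of the observations. The true pair is one such choice. Then $\|\widetilde U^0-U^0\|\le2\eta$, and $\|\widetilde G^jU^0-G^jU^0\|\le4\eta$ for $j\le h$. Corollary 4.2 shows that the forecast $\widetilde G^j\widetilde U^0$ satisfies (8). The selection statement follows from the triangle inequality. □

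## C Proof of Theorem 4.5

It suffices to take $d=1$, since the data may depend on one coordinate only. Put $\kappa=1/N$, $\beta=1-\theta_0\kappa\in[1/2,1]$ and

$$U^0(x)=-N\log\cosh(x/N).$$

Let $F$ solve (2) with temperature $\theta_0$. Let $G$ be the time-one map of

$$\partial_tW+\tfrac\beta2W_x^2+\tfrac12\theta_0\kappa=0.$$

Their cost Hessians are $1$ and $1/\beta$.

**The prefix.** Along a characteristic of the second equation, $w=1-W_x^2\in(0,1]$ is constant and $W_{xx}=-\kappa w/(1-\beta t\kappa w)$. For $t\le h\le N/2$,

$$W_t+\tfrac12W_x^2-\tfrac{\theta_0}2W_{xx}=\frac{\theta_0\kappa w}2\cdot\frac{\beta t\kappa w}{1-\beta t\kappa w}\in[0,\theta_0\kappa^2t].$$

The comparison principle gives $\|F^jU^0-G^jU^0\|\le\theta_0\kappa^2j^2/2\le\eta$ for $j\le h$.

**The future.** Let $\Psi(y)=y^2/(2N)-N\log\cosh(y/N)$. Then $0\le\Psi(y)\le y^4/(12N^3)$, so $G^NU^0(0)=-\theta_0/2$. Restricting the Cole–Hopf integral to $|y|\le(\theta_0N^3)^{1/4}$ gives

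$$F^NU^0(0)=-\theta_0\log\frac{\int e^{-\Psi/\theta_0}\,dy}{\sqrt{2\pi\theta_0N}}\le-\frac{\theta_0}4\log\frac N{\theta_0}+\frac{\theta_0}2.$$

Since $\log(N/\theta_0)\ge8$, the two values differ by at least $\Gamma=(\theta_0/8)\log(N/\theta_0)$. This proves (9).

**Selectors.** Take $\mathcal D=\{F,G\}$ and the prefix $W^j=G^jU^0$. Continue the target from $W^h$ by either $F$ or $G$. In each case, one candidate has $E_H=0$ and $S_h\le\eta$. The other has $E_H\ge\Gamma-\eta\ge7\Gamma/8$. The prefix is the same in both cases, so in one of them any selector makes the wrong choice with probability at least $1/2$.

**Forecasters.** The same prefix is within $\eta$ of both $(F^jU^0)$ and $(G^jU^0)$. Every forecast therefore has error at least $\Gamma/2$ for one of them. Given $\eta\le e^{-18}h^4/N^3$, take $\theta_0=2\eta N^2/h^2$. Then $N/\theta_0\ge e^8\sqrt{N/\eta}$, so the construction applies and $\Gamma$ is at least a constant multiple of (8). □
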